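# Clustering Data Streams Below the Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$–Median problem on a data stream drawn from an arbitrary metric space. Known small-space algorithms stop at approximation factor 2, even with unlimited running time, and a single pass over a worst-case order cannot do better. We give algorithms that go below 2 and open at most $k$ medians. If the stream is in random order, one pass and space polynomial in $k$ and $\log n$ give factor $1.97$. If the order is arbitrary, a constant number of passes, $n^\delta \mathrm{poly}(k)$ space and polynomial time give factor $1.9+\epsilon$.

## 1 Introduction

In the data stream model, the points of a multiset $X$ of size $n$ are presented one at a time, and the algorithm has room for only a few of them. It can measure the distance between two points that it holds, and it can output only points that it holds. The $k$–Median problem asks for a set $C\subseteq X$ of at most $k$ medians minimizing $\mathrm{cost}(X,C)=\sum_{x\in X}d(x,C)$. We write OPT for the minimum. We assume that distances are integers in $[0,\Delta]$, and that $n$ and $\Delta$ are known.

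Guha, Mishra, Motwani and O'Callaghan [16] proved that one pass and $n^\delta$ memory suffice for a constant-factor approximation when $k$ is small. We ask how small the constant can be. The difficulty is that an optimal median may look unremarkable when it arrives. Once it is gone, a stored point has to take its place, and this can double the cost of its cluster.

**Related Work on Data Streams** Charikar, O'Callaghan and Panigrahy [10] reduced the space to $k\,\mathrm{polylog}\,n$, and Braverman et al. [7] to $O(k\log n)$. Braverman, Lang, Levin and Rudoy [6] maintain a weighted summary of cost $(2+\epsilon)\mathrm{OPT}$, and show that 2 is a barrier for such summaries. Searching a coreset [5, 11] exhaustively gives $k$ medians with factor $2+\epsilon$. Running an $\alpha$-approximation on the coreset gives $2\alpha+\epsilon$. Factors close to 1 are possible in Euclidean space [14], where a median can be written down without having been stored. For general metrics we know of no earlier factor below 2 in $n^\delta\mathrm{poly}(k)$ space, either in random order or with a constant number of passes.

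We use Clarkson's reweighting method for linear programs [12], in the streaming form of Assadi, Karpov and Zhang [1]. Their pass bound grows with the number of variables, which here exceeds $k$. Learning a certificate from a random prefix and then storing its violators is an idea of Bernstein [4]. The accounting in which each optimal element is either stored or unnecessary is related to that of Barbosa et al. [3].

**Related Work on Clustering** Offline, the factor 2 has been passed only recently. Buhai et al. [8] obtain $1.95$, and a preprint of OpenAI [20] gives $1+2/e+\epsilon$. These algorithms have access to all candidate medians.

Our rounding is a variant of the iterative randomized rounding of Byrka et al. [9]. We do not claim it as an offline improvement. We prove it in full because we need a guarantee relative to the linear program. Removing a constant number of surplus medians goes back to Li and Svensson [18]. Our way of doing so uses stability [2] and the guessing of leaders and radii [13].

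**Our Results** Throughout, "poly" means $(k\log(n\Delta))^{O(1)}$. The exponent may depend on a fixed $\epsilon$.

**Theorem 1.1** *There are randomized streaming algorithms for metric $k$–Median with the following guarantees. Each outputs at most $k$ medians and succeeds with probability at least $0.9$.*

*(a) One pass over a uniformly random order, poly space, factor $1.97$.*

*(b) Two passes over any order, $\sqrt n\cdot$poly space, factor $1.97$.*

*(c) For fixed $\epsilon,\delta>0$: $O(1/(\epsilon\delta))$ passes over any order, $n^\delta\cdot$poly space, $n\cdot$poly time, factor $1.9+\epsilon$. With $O(\epsilon^{-1}\log n)$ passes, poly space suffices.*

Random order or a second pass is necessary (Theorem 5.1). The better factor also has costs that we do not know to be necessary. The dependence on $k$ is a polynomial of large degree, so we do not retain the $\tilde O(nk)$ time of [16]. Parts (a) and (b) finish with an exhaustive search, which takes time exponential in $k$. Finally, our factors do not match our multi-pass lower bound, which tends to $1+1/e$.

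Section 2 rounds a fractional clustering to $k+O(1)$ medians. Section 3 gives a short list of linear programs, one of which yields a good solution with $k$ medians. Section 4 finds, in the stream, the few points that these programs need. Section 5 gives the lower bounds. In all proofs $\epsilon$ is a sufficiently small constant, and $z_+=\max(z,0)$.

## 2 Rounding a Fractional Clustering

Let $D$ be a set of *clients* with weights $w_j>0$, and let $H$ be a set of *facilities*. A fractional clustering gives each facility a mass $y_i\in[0,1]$, with $1\le\sum_i y_i\le k$. Client $j$ uses the nearest unit of mass. Let $C_j$ be its average distance to that mass, and $r_j$ its largest distance.

**Theorem 2.1** *For every $\epsilon>0$ there are an integer $c=c(\epsilon)$ and a polynomial-time algorithm that, with high probability, finds at most $k+c$ facilities of cost at most $(1.9+\epsilon)\sum_j w_jC_j$.*

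It suffices to prove this with $O(\epsilon)$ in place of $\epsilon$.

### 2.1 The Algorithm

Call $j$ *sharp* if $r_j>C_j/\epsilon^2$. The facilities within distance $C_j/\epsilon$ of a sharp client form a set $G_j$ of mass between $1-\epsilon$ and 1. Scan the sharp clients by increasing $C_j$, selecting $G_j$ if it is disjoint from the sets already selected. Move the mass of each selected set to one of its members, chosen with probability proportional to mass. We call this member an *atom*. Clients follow the mass that they use.

Every sharp client $j$ uses a whole atom, because some selected set lies within $3C_j/\epsilon<r_j$ of it.

A client that uses all of a selected set $G_j$ pays the same for it in expectation. If $j'$ uses only part of $G_j$, then $r_{j'}\le d(j,j')+C_j/\epsilon$ and $r_j\le d(j,j')+r_{j'}$. Hence $2d(j,j')\ge C_j/\epsilon^2-C_j/\epsilon$, and the distances from $j'$ to the members of $G_j$ agree up to a factor $1+O(\epsilon)$.

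So the new cost $C'_j$ of each client has expectation at most $(1+O(\epsilon))C_j$. A client that is not sharp now uses only distances at most $2C_j/\epsilon^2$.

We next open facilities one at a time while removing mass. Put $\theta=\epsilon^3$, and let $\mu$ be the remaining mass. Once some facility is open we also use a phantom $\bot$, with $y_\bot=1$ and with $d(i,\bot)$ the distance from $i$ to the open set. The phantom is not counted in $\mu$. Below, $i$ ranges over facilities of positive mass, and $f$ over these and the phantom.

**Algorithm Round**

1. For each $i$, choose $R_i\ge0$ and numbers $K_{if}\in[0,1]$ such that $K_{ii}=1$, $\sum_f y_fK_{if}=1$, and
$$K_{if}>0\Rightarrow d(i,f)\le R_i(1-K_{if}/5),\qquad K_{if}<1\Rightarrow d(i,f)\ge R_i(1-K_{if}/5).\tag{1}$$
2. Let $L_f=\max(1,\theta\sum_i y_iK_{if})$. A *move at $f$* opens $f$, unless $f=\bot$, and multiplies each $y_i$ by $1-Z_i$. If $i$ is not an atom, $Z_i=K_{if}/L_f$. For atoms, $Z_i\in\{0,1\}$ has mean $K_{if}/L_f$. We use systematic sampling, so the number of atoms removed is at most its mean rounded up.
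3. The move at $f$ has *base rate* $y_fL_f$. For each of its outcomes put $\xi=\mathbf 1[f\ne\bot]-\sum_i y_iZ_i$. Multiply the rate of every outcome with $\xi<0$ by $1+5\theta$.
4. In a step of duration $h=1/(8k)$, perform at most one outcome, each with probability $h$ times its rate. Repeat from Step 1 until the total duration reaches $\ln(k/\epsilon^3)$.

Step 1 is always possible. If the mass at distance 0 from $i$ is at least 1, take $R_i=0$. Otherwise take $K_{if}=\min(1,5(1-d(i,f)/R_i)_+)$ and choose $R_i$ by continuity. Step 4 is possible because the total rate is at most $2(\mu+1+\theta\mu)\le 8k$.

The *drift* of a quantity is its expected change in a step, divided by $h$. We write $\int$ for $h$ times the sum over steps. Each $y_i$ has drift at most $-y_i$, so $\mathbb E\mu\le\epsilon^3$ at the end.

**Theorem 2.2** *For a suitable $c=c(\epsilon)$, Algorithm Round opens more than $k+c$ facilities with probability at most $\epsilon^2$.*

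**Proof:** Let $N$ be $\mu$ plus the number of open facilities. A move increases $N$ by at most $\xi$. The mass removed has mean at most $1/\theta$, so systematic sampling gives $|\xi|\le3/\theta$.

Let $P^+$ and $P^-$ be the sums of $\xi_+$ and $(-\xi)_+$ over all outcomes, weighted by base rates. At base rates, mass is removed at total rate $\mu$. Hence $P^+-P^-=\sum_{f\ne\bot}y_f(L_f-1)$. A move with $L_f>1$ removes expected mass $1/\theta$, so it contributes at least $y_fL_f(1/\theta-1)$ to $P^-$. Therefore $P^+\le(1+2\theta)P^-$.

Put $\phi=\theta^2/3$, so that $e^{\phi\xi}-1\le\phi\xi+\phi\theta|\xi|$. The drift of $e^{\phi N}$ is at most
$$\phi e^{\phi N}\left[(1+\theta)P^+-(1+5\theta)(1-\theta)P^-\right]\le0.$$
Initially $N\le k$, and Markov's inequality gives $\Pr[N>k+c]\le e^{-\phi c}$. $\Box$

### 2.2 The Cost of a Client

We begin with an elementary inequality. Define
$$m(v)=\min(0.8v-0.2,\ v-0.4),$$
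$$\sigma(u,v)=\min\{(v-2u)_+-0.1(1-u-2v)_+,\ m(v)-0.1u\}.$$

**Theorem 2.3** *If $u,v\ge0$ are independent and identically distributed with mean 1, then $\mathbb E\,\sigma(u,v)\ge0$.*

**Proof:** We show that
$$\sigma(u,v)+\sigma(v,u)\ \ge\ 0.7\left(\mathbf 1[u\le\tfrac12](v-1)+\mathbf 1[v\le\tfrac12](u-1)\right).$$
This suffices, since the right side has mean 0. By symmetry assume $u\le v$.

*Case $v\le1/2$.* Here $\sigma(u,v)\ge\min(-0.1,v-0.45)\ge0.7v-0.45$. Likewise $\sigma(v,u)\ge0.7u-0.45$.

*Case $u>1/2$.* For $z\ge1/2$ we have $m(z)\ge0.2z$. Hence $\sigma(v,u)\ge-0.1(v-2u)_+$ and $\sigma(u,v)\ge0.1(v-2u)_+$.

*Case $u\le1/2<v$.* Here $\sigma(v,u)\ge\min\{-0.1(1-v)_+,\ u-0.1v-0.4\}$. Against the first term use $\sigma(u,v)\ge0.8(v-1)_+$. Against the second use $\sigma(u,v)\ge\min\{0.8(v-2u),\ 0.8v-0.3-0.1u\}$. Each of the resulting sums is at least $0.7(v-1)$. $\Box$

Fix a client $j$. Let $u_i=d(j,i)$, and let $x_i\le y_i$ be the mass that $j$ uses at $i$. A move multiplies $x_i$ by $1-Z_i$. Let $b$ be the distance from $j$ to the open set, and define
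$$s=\sum_i x_i,\qquad A=\sum_i x_iu_i,\qquad g=1.7+0.2s,\qquad \Phi=(1-s)b+gA.$$
Before anything is open, $s=1$ and we read $(1-s)b$ as 0. Thus $\Phi$ starts at $1.9C'_j$.

For the analysis only, declare a move at $f$ to be *own* with probability $x_f/y_f$, where $x_\bot=0$. Declare an own move to be a *reset* with probability $1/L_f$. These coins are independent of $Z$. A reset also sets $x_i=0$ for every $i$ with $gu_i>u_f$, where $g$ is taken before the move.

The drift of $A$ is at most $-A$, so
$$\mathbb E\textstyle\int A\le C'_j.\tag{2}$$

Define the *loss* of a move as $b'\sum_i x_iZ_i$, where $b'$ is the new value of $b$. Removing mass from $x$ lowers the term $gA$ by at least $g$ times the decrease in $A$. So the extra removals in a reset do not raise $\Phi$, and no move raises $\Phi$ by more than its loss.

**Theorem 2.4** *At base rates, the drift of $\Phi$ is at most $\epsilon A$.*

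**Proof:** We may assume $s>0$. Put $a=A/s$ and $\ell(u,v)=(v-gu)_+$.

*Own moves.* Consider an own move at $f$, and let $v=u_f$. After a reset, $\Phi\le v-\sum_i x_i(1-Z_i)\ell(u_i,v)$. Any other own move raises $\Phi$ by at most $\sum_i x_iZ_i\ell(u_i,v)$. The two kinds have rates $x_f$ and $x_f(L_f-1)$. In total, own moves contribute at most
$$A-s\Phi-\sum_{i,f}x_ix_f(1-K_{if})\ell(u_i,u_f).\tag{3}$$

*Other moves.* Put $M(u)=gu+0.2A$ and $q(u)=(a+u)/10$. Expanding $\Phi$ shows that such a move raises it by at most
$$\sum_i x_iZ_i\big(b'-M(u_i)\big)+0.2\Big(\sum_i x_iZ_i\Big)\Big(\sum_i x_iZ_iu_i\Big).$$
Since $2Z_iZ_{i'}\le Z_i^2+Z_{i'}^2$, the last term is at most $\sum_i x_iZ_i^2\,s\,q(u_i)$.

We have $L_f\,\mathbb EZ_i^2\le K_{if}^2$, except when $i$ is an atom and $f\ne i$. For an atom, $\sum_{f\ne i}y_fK_{if}\le\epsilon$. So the exceptions contribute at most $\epsilon A$, and we set them aside.

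Fix $i$, and write $u,R,M,q$ for its values. By (1), whenever $K_{if}>0$ we have $b'\le p(K_{if})$, where $p(K)=\min(b,u+R(1-K/5))$. Let $K^*$ maximize $p(K)+sqK$ on $[0,1]$. Note that
$$\sum_f(y_f-x_f)K_{if}=(1-s)+\sum_f x_f(1-K_{if})\le1.$$
Hence the contribution of $i$ to these moves, together with its part of the double sum in (3), is at most $x_i$ times
$$(1-s)(b-M)+\sum_f x_f\Big[(1-K_{if})\big(u+R(1-K^*/5)-M-\ell(u,u_f)\big)+qK^*\Big].\tag{4}$$

*The bracket in (4).* Write
$$v=u_f,\qquad z=1-K_{if},\qquad \eta=(u+v)/5,\qquad c_0=2u+v-M-\ell(u,v).$$
If $z>0$, then (1) and the triangle inequality give $R\le(u+v)/(1-K_{if}/5)$. The bracket is affine in $K^*$, so we check the two endpoints.

- For $K^*=0$ it is at most $zc_0+(1-z)\eta\le\max(c_0,\eta)$.
- For $K^*=1$ it is at most $zc_0-z^2\eta+q$. If $c_0\ge2\eta$, this is at most $c_0-\eta+q$. Otherwise it is at most $(c_0)_+/2+q\le\max(c_0,2q)$.

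So the bracket is at most $B(u,v)=\max\{c_0+(q-\eta)_+,\ \eta,\ 2q\}$.

Now draw $u,v$ independently, each equal to $u_i$ with probability $x_i/s$. We claim that $\mathbb EB(u,v)\le\mathbb E[2u+v-M(u)]$. This is trivial if $a=0$. Otherwise scale distances so that $a=1$. Then
$$M(u)\le1.9u+0.2,\qquad \ell(u,v)\ge(v-2u)_+,\qquad q-\eta=0.1(1-u-2v).$$
Therefore $2u+v-M(u)-B(u,v)\ge\sigma(u,v)$, and Theorem 2.3 proves the claim.

*Summing up.* We have $\sum_i x_iM(u_i)=(g+0.2s)A$. Apart from the $\epsilon A$ set aside, the drift is at most
$$A-s\Phi+s(1-s)b+3sA-(g+0.2s)A=-A(1-s)(0.7-0.2s)\le0.\qquad\Box$$

Let $\Lambda$ be the total loss over the run. The increased rates add at most $5\theta$ times the rate of loss to the drift. By (2), for every stopping time $\tau$ of the run,
$$\mathbb E\Phi_\tau\le(1.9+\epsilon)C'_j+5\theta\,\mathbb E\Lambda.\tag{5}$$

**Theorem 2.5** *$\mathbb E\Lambda=O(C'_j+C_j/\epsilon^2)$.*

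**Proof:** Suppose $j$ is not sharp, and let $r=2C_j/\epsilon^2$. Consider the first move that changes $x$, say at $f$. If $x_f>0$, then $b'\le r$. Otherwise $K_{if}>0$ for some $i$ used by $j$. The facilities used by $j$ have mass at least 1, so $K_{if'}<1$ for one of them, $f'$. By (1), $R_i\le2.5r$, and so $b'\le3.5r$. Since $b$ never increases and $j$ loses at most one unit of mass, $\Lambda\le3.5r$.

Suppose $j$ is sharp. Let $\tau$ be the first step after which its whole atom $i_0$ has $x_{i_0}=0$. If this step occurs, then $s\le\epsilon$ afterwards. So the loss in this step and all later ones is at most $2\Phi_\tau$.

Before $\tau$, losses come only from the other facilities used by $j$, whose total $x$-mass is at most $\epsilon$. For such a facility $i$, split $\sum_f y_fK_{if}$ as in (4), and use $R_i\le1.25(u_i+u_f)$ when $K_{if}<1$. This gives
$$\sum_f y_fK_{if}\,b'\le A+(1-s)b+2.25u_i+1.25A.$$
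So these facilities incur loss at rate at most $2\epsilon\Phi+6A$.

Let $\Psi$ equal $\Phi$ before $\tau$, and 0 from then on. Before $\tau$, resets at $i_0$ occur at a rate between $1-\epsilon$ and 2. Each leaves $\Psi\le u_{i_0}\le2A$. Hence $\Psi$ has drift at most $10A-\Psi/2$, and (2) gives $\mathbb E\int\Psi=O(C'_j)$. The expected loss before $\tau$ is therefore $O(C'_j)$.

By (5), $\mathbb E\Lambda\le O(C'_j)+10\theta\,\mathbb E\Lambda$. As $\Lambda$ is bounded, the theorem follows. $\Box$

**Proof of Theorem 2.1:** By (5) and Theorem 2.5, the final value of $\sum_j w_j\Phi_j$ has mean at most $(1.9+O(\epsilon))\sum_j w_jC_j$. With probability at least $3\epsilon$ it is at most $1+4\epsilon$ times its mean. Except with probability $2\epsilon^2$, at most $k+c$ facilities are open and $\mu\le\epsilon$. When $\mu\le\epsilon$, every client has $b\le\Phi/(1-\epsilon)$. So a run succeeds with probability at least $\epsilon$. We repeat, and keep the cheapest solution with at most $k+c$ facilities. $\Box$

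## 3 Removing the Surplus Medians

We cannot guess optimal medians that have gone by in the stream. So all our guesses will refer to the clients only.

A *program* consists of at most $k$ *types*. Type $t$ has a set $F_t$ of permitted points and a budget $k_t$. There is a cost $a(j,f,t)\in[0,\infty]$ for serving client $j$ by a point $f\in F_t$. Membership in $F_t$ and the costs will depend only on the distances from $f$ to $D$.

For $H\supseteq D$, let $\mathrm{val}(H)$ be the minimum of $\sum a(j,f,t)x_{jft}$ subject to
$$\sum_{f,t}x_{jft}=1,\qquad 0\le x_{jft}\le y_{ft},\qquad \sum_f y_{ft}\le k_t,$$
where $f$ ranges over $F_t\cap H$.

Put $\gamma=1.9+\epsilon$. For a solution $O$ and $O_1\subseteq O$, let $V(O_1)$ be the cost paid by the clients assigned to medians in $O_1$, and let $V=V(O)$. Replacing a median by its nearest client at most doubles the cost of its cluster.

**Theorem 3.1** *From $D$ alone one can construct a list of $(k|D|\log(2\Delta))^{O(1)}$ programs with the following properties.*

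*(i) For each program and each $H\supseteq D$, we can find in polynomial time, with high probability, at most $k$ points of $H$ of cost at most $(1+\epsilon)\mathrm{val}(H)$.*

*(ii) For each finite $X'\supseteq D$ there are a program in the list and a set $O\subseteq X'$ of at most $k$ medians such that $V$ is within $1+\epsilon$ of the optimum over $X'$, and*
$$\mathrm{val}\big(D\cup(O\setminus O_1)\big)\le\gamma\,\big(V+V(O_1)\big)\quad\text{for every }O_1\subseteq O.$$

**Proof:** Let $c$ be as in Theorem 2.1. Put $\beta=\epsilon/(2c)$ and $t_0=\lceil1560/\beta\rceil$.

*The list.* If $k>c$, the first program has one type, which permits every point. Its budget is $k-c$ and its costs are $\gamma w_jd(j,f)$.

For the other programs, take each $k'\le k$. Compute a 6-approximate solution $T\subseteq D$ to $k'$–Median on $D$, using the algorithm of Jain and Vazirani [17]. In all possible ways, choose:

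- a set $T'\subseteq T$ that omits at most $t_0$ points;
- at most $t_0$ clients, called *leaders*, each with a radius that is 0 or a power of $1.1$ in $[1,1.1\Delta]$.

The leaders and the points of $T'$ are the *anchors*. We require $k'$ anchors in all, and $T'=\emptyset$ if $k'=1$. Give $\tau\in T'$ the radius $R_\tau$ equal to $1/20$ of its distance to the nearest other anchor. Each anchor defines a type with budget 1, which permits the points within its radius.

Call $j$ *inner* for $\tau\in T'$ if $d(j,\tau)<2R_\tau$. This holds for at most one $\tau$. An inner client may use only the type of $\tau$, at cost $w_jd(j,f)$.

For any other client, let $\varphi_j$ be the minimum over anchors of the distance from $j$ to the anchor plus the anchor's radius. Such a client may use any type, at cost $w_j\big(\frac58d(j,f)+\frac38\varphi_j\big)$.

*Property (i).* For the first program this is Theorem 2.1. For the others, pad the mass of each type to 1 at its anchor, and choose one point of each type independently according to $y$.

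An inner client pays at most its fractional cost in expectation. Any other client always has a median within $\varphi_j$. If it uses mass $v(r)$ within distance $r$, its expected distance is at most
$$\int_0^{\varphi_j}e^{-v(r)}dr\le\int_0^{\varphi_j}\Big(\tfrac58(1-v(r))+\tfrac38\Big)dr.$$
After weighting, this is at most its fractional cost. Repetition gives high probability.

*Property (ii).* Let $V_i$ be the optimum with at most $i$ medians from $X'$, and let $V_0=\infty$. If $k>c$ and $V_{k-c}\le(1+\epsilon)V_k$, take the first program and an optimal solution with $k-c$ medians.

Otherwise let $k'\le k$ be the largest index with $V_{k'-1}>(1+\beta)V_{k'}$. Since $(1+\beta)^c\le1+\epsilon$, we have $k'>k-c$ and $V_{k'}\le(1+\epsilon)V_k$. Let $O$ be optimal for $k'$.

Suppose $k'\ge2$. Let $W_o$ be the weight of the cluster of $o$, and $I_o$ the distance from $o$ to the nearest other median. Closing $o$ adds at most $W_oI_o$ to the cost, so $W_oI_o>\beta V$. The set $T$ costs at most $12V$, so $\sum_oW_o\,d(o,T)\le13V$.

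Call $o$ *matched* if $d(o,T)\le I_o/120$. At most $t_0$ medians are unmatched. If $k'=1$, call the only median unmatched.

The anchor of a matched median is its nearest point of $T$. These points are distinct and form $T'$. The anchor of an unmatched median $o$ is the nearest client of its cluster, with radius equal to its distance from $o$ rounded up. This choice is in the list.

Let $o$ be matched with anchor $\tau$. Clients of other clusters are at distance at least $I_o/2$ from $o$, and other points of $T'$ are at distance at least $119I_o/120$. So every other anchor is at least $I_o/3$ from $\tau$, and $d(o,\tau)\le R_\tau/2$. Both $o$ and its nearest client are therefore permitted for this type.

A client $j$ that is inner for $\tau$ belongs to the cluster of $o$. For suppose it were assigned to $o'\neq o$. Then $d(j,o')<2.5R_\tau$, and the anchor of $o'$ would be within $2.5R_\tau$ of $o'$. That anchor would be within $7R_\tau$ of $\tau$, contrary to the definition of $R_\tau$.

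A client of a matched median $o$ that is not inner has $\varphi_j\le d(j,o)+1.5R_\tau\le2d(j,o)$. A client of an unmatched median $o$ has $\varphi_j\le3.1\,d(j,o)$.

Open each $o\notin O_1$ in its type. For $o\in O_1$, open its nearest client if it is matched, and its leader otherwise. The value is at most $(\frac58+\frac38\cdot3.1)V+V(O_1)\le\gamma(V+V(O_1))$. $\Box$

## 4 The Data Stream Algorithms

The clients will come from a coreset.

**Theorem 4.1** *[5, 11] Given a stream of points $P\subseteq X$, one pass with poly space and poly time per point yields a positively weighted set $D\subseteq P$ of poly size. With high probability, $\mathrm{cost}(D,C)=(1\pm\epsilon)\mathrm{cost}(P,C)$ for all $C\subseteq X$ with $|C|\le k$.*

Fix a program. Its dual on $H$ maximizes $\sum_j\alpha_j-\sum_tk_t\lambda_t$ subject to $\lambda\ge0$ and
$$\sum_j\big(\alpha_j-a(j,f,t)\big)_+\le\lambda_t\qquad\text{for all }t\text{ and }f\in F_t\cap H.\tag{6}$$
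The feasible region is a polyhedron that contains no line. We always take an optimal vertex. The ellipsoid method finds one with poly additional space.

A point $f\in X$ *violates* a dual solution if (6) fails for some type that permits $f$. We can test this when $f$ arrives.

Consider the program and the set $O$ of Theorem 3.1(ii). Let $O_1$ be the medians that violate the optimal dual on $H\supseteq D$. That dual is feasible on $D\cup(O\setminus O_1)$, so weak duality gives
$$\mathrm{val}(H)\le\gamma\,\big(V+V(O_1)\big).\tag{7}$$
So we do not need a dual that no point violates. It is enough that the violating medians carry little cost. This is why the number of passes will not depend on $k$.

Each constraint (6) amounts to at most $2^{|D|}$ linear inequalities. Over all $H\subseteq X$ there are therefore at most $(nk2^{|D|}+k)^{|D|+k}$ possible vertices. Let $\Gamma$, which is poly, be a large constant times the logarithm of this number.

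**Theorem 4.2** *Let the points of $U\subseteq X$ have weights $\omega(f)$. Suppose each is sampled independently with probability at least $\min(1,\pi\omega(f))$. With high probability, for every $H$ that contains $D$ and the sample, the points of $U$ violating the optimal dual on $H$ have total weight at most $\Gamma/\pi$.*

**Proof:** If the violators of a fixed vertex weigh more than $\Gamma/\pi$, the sample misses them all with probability at most $e^{-\Gamma}$. Take a union bound over the vertices. $\Box$

In what follows, all programs of the list run in parallel.

### 4.1 A Constant Number of Passes

**Algorithm Reweight($Q$)**

1. In the first pass, compute a coreset $D$ of $X$. Put $T=\lceil\epsilon^{-1}\log_Q(2n)\rceil$ and $\pi=\Gamma QT/n$.
2. In each of $T$ further passes, store each point $f$ with probability $\min(1,\pi\omega(f))$. Here $\omega(f)=Q^v$, where $v$ is the number of earlier duals that $f$ violates.
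3. After each of these passes, solve the program on $D$ and the stored points. Keep the dual, and round the primal by Theorem 3.1(i).
4. Output the rounded solution that is cheapest on $D$.

**Proof of Theorem 1.1(c):** By Theorem 4.2, the violators in each pass weigh at most $n/(QT)$. So the total weight grows by at most $n/T$ per pass, and never exceeds $2n$. With high probability each pass stores $O(\Gamma QT)$ points.

No point has weight above $2n$, so none violates more than $\log_Q(2n)\le\epsilon T$ of the duals. Apply Theorem 3.1(ii) with $X'=X$ and average over the passes. In some pass $V(O_1)\le\epsilon V$. By (7), the output costs at most $(1.9+O(\epsilon))\mathrm{OPT}$.

For the first tradeoff take $Q=n^{\delta'}$, where $\delta'$ is a small enough constant multiple of $\delta$ that solving and rounding fit in the stated space and time. For the second take $Q=2$. $\Box$

### 4.2 Two Passes

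If the violating medians carry much of the cost, then storing them helps. Suppose all of $O_1$ is stored. Keeping $O_1$, and replacing the other medians by their nearest clients, costs at most $2V-V(O_1)$. Together with (7), this shows that the stored points contain a solution of cost at most
$$(1+\epsilon)\min\{\gamma(V+V(O_1)),\ 2V-V(O_1)\}\le(1+\epsilon)\frac{3\gamma}{1+\gamma}V=\Big(\frac{57}{29}+O(\epsilon)\Big)V.\tag{8}$$
Note that $57/29<1.966$.

**Proof of Theorem 1.1(b):** In the first pass compute $D$, and independently store each point with probability $n^{-1/2}$. Compute the dual on these points and $D$. By Theorem 4.2 it has at most $\Gamma\sqrt n$ violators. Store them all in the second pass. Among the sets of at most $k$ stored points, output the cheapest on $D$. Now apply (8). $\Box$

### 4.3 One Pass in Random Order

Give the points independent uniform arrival times in $[0,1]$. The algorithm can simulate this by drawing the lengths of the segments below from the multinomial distribution. Let $S_1$ and $S_2$ be the points that arrive in $[0,\epsilon]$ and $(\epsilon,2\epsilon]$. Call the other points *late*.

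If $\mathrm{OPT}=0$, it suffices to store the first $k$ distinct points. Otherwise we try in parallel all powers of two for a number $G$ with $\mathrm{OPT}\le G\le2\,\mathrm{OPT}$. A copy that exceeds its space bound is abandoned.

We have to choose the clients after seeing only a prefix, and a prefix may misrepresent small clusters. So we deal with small clusters separately. An *$r$-net* stores a point if it is farther than $r$ from all points of the net, and otherwise assigns it to a net point within $r$. It has at most $k+2G/r$ points, because each optimal cluster has at most one net point within $r/2$ of its median. Put
$$\rho_1=\frac{\epsilon^4G}{k\ln n},\qquad \rho_0=e^{-1/\epsilon}\rho_1,\qquad W=\frac{20G}{\rho_0},$$
$$N_0=k+\frac{4G}{\rho_0},\qquad n_1=\frac{4N_0W}{\epsilon},\qquad \nu=\frac{\epsilon G}{kn_1}.$$

**Algorithm One-Pass**

1. Throughout the pass, maintain a coreset of $X$ and a $\nu$-net.
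2. Build a $(\rho_0/2)$-net of $S_1$. Let $Z$ be its points to which at least $W$ points are assigned. Choose $\rho$ with $\ln\rho$ uniform in $[\ln\rho_0,\ln\rho_1]$. Define $Y=\{x\in X:d(x,Z)\le\rho\}$.
3. Compute a coreset of $Y\cap S_2$. Multiply its weights by $(1-\epsilon)/\epsilon$ to obtain $D$. Let $H_0$ consist of $D$ and the current $\nu$-net. For every $k_0\le k$, and every program in the list for $D$ and $k_0$, do Steps 4 and 5.
4. Take $T$ and $\pi$ as in Reweight(2). Cut $(2\epsilon,3\epsilon]$ into $T$ segments of length $p=\epsilon/T$. Store a point arriving in these segments with probability $\min(1,\pi\omega(f)/p)$. After each segment, compute the dual on $H_0$ and the points stored in this step.
5. After time $3\epsilon$, store every *heavy* point, meaning one with $\pi\omega(f)\ge p$.
6. Among all sets of at most $k$ stored points, output the cheapest on the coreset of $X$.

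The weight $\omega(f)$ is computed when $f$ arrives. Start from 1, and double it for each earlier dual that $f$ violates, stopping as soon as $f$ is heavy.

Let $O^*$ be optimal for $X$. Let $O_{\rm in}$ be its medians within $\rho$ of $Z$, and take $k_0=|O_{\rm in}|$. Replace each other median of $O^*$ by its point in the final $\nu$-net, and call the resulting set $C_{\rm out}$. Let $X'$ consist of $H_0$ and the late points.

**Theorem 4.3** *With probability at least $0.97$, both of the following hold.*

*(i) Some set of at most $k_0$ points of $X'$ costs at most $\mathrm{cost}(Y,O^*)+O(\epsilon)G$ on $D$.*

*(ii) Every $C\subseteq X$ with $|C|\le k_0$ and $\mathrm{cost}(D,C)\le10G$ satisfies*
$$\mathrm{cost}(X,C\cup C_{\rm out})\le\mathrm{cost}(D,C)+\mathrm{cost}(X\setminus Y,O^*)+O(\epsilon)G.$$

**Proof:** Call an optimal cluster *large* if it has at least $n_1$ points. Its *core* consists of its points whose distance to the median is at most twice the cluster's average. The core is at least half of the cluster, and lies within $2G/n_1\le\rho_0/2$ of the median.

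With high probability, the core of each large cluster has a late point and has at least $N_0W$ points in $S_1$. Some net point of Step 2 then receives $W$ of these. So the median of each large cluster is within $\rho_0$ of $Z$, and belongs to $O_{\rm in}$.

Conversely, each $z\in Z$ has a median of $O_{\rm in}$ within $\rho_0$. Otherwise the $W$ points assigned to $z$ would pay more than $G$.

Call $x$ *cut* if exactly one of $x$ and its median is within $\rho$ of $Z$. The density of $\rho$ is $\epsilon/\rho$, so $\mathbb E[\rho\cdot\mathbf 1[x\text{ is cut}]]\le\epsilon\,d(x,O^*)$. With probability $0.99$, $\rho$ times the number of cut points is $O(\epsilon)G$. Also with probability $0.99$, the clusters whose medians are not late cost $O(\epsilon)G$ in total.

Call $C$ *close* if $d(z,C)\le3\rho$ for all $z\in Z$. With high probability, every ball of radius $\rho_0/2$ about a point of $X$ that contains $W$ points has at least $\epsilon W/2$ of them in $S_2$. Then every $C$ that is not close has $\mathrm{cost}(D,C)>10G$.

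If $C$ is close, every point of $Y$ pays at most $4\rho$. Given $S_1$ and $\rho$, the set $S_2$ samples $Y\setminus S_1$ independently at rate $\epsilon/(1-\epsilon)$. By Chernoff's bound, the rescaled sample cost is within $\epsilon(\mathrm{cost}(Y\setminus S_1,C)+G)$ of its mean, except with probability $\exp(-\Omega(\epsilon^3G/\rho_1))\le n^{-3k}$. Hence, for all close $C$ with $|C|\le k$,
$$\mathrm{cost}(D,C)=(1\pm O(\epsilon))\,\mathrm{cost}(Y\setminus S_1,C)\pm O(\epsilon)G.\tag{9}$$
In the same way, for all $C'\subseteq X$ with $|C'|\le k$,
$$\sum_{x\in S_1}\min(d(x,C'),4\rho)\le2\epsilon\sum_{x\in X}\min(d(x,C'),4\rho)+\epsilon G.\tag{10}$$

*Part (i).* Replace each median of $O_{\rm in}$ that is not late. If its cluster is large, use a late point of the core. Otherwise use its $\nu$-net point, which is in $H_0$. Each median moves at most $\rho_0/2$, so the new set is close. The uncut points of $Y$ pay at most $kn_1\nu+O(\epsilon)G=O(\epsilon)G$ more than before, and each cut point of $Y$ pays at most $4\rho$. Now apply (9).

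*Part (ii).* The set $C$ is close. Put $C'=C\cup C_{\rm out}$. A point outside $Y$ whose median is in $O_{\rm in}$ is cut, and pays at most $4\rho$ more under $C'$ than under $O^*$. The other points outside $Y$ lie in clusters that are not large, and pay at most $\nu$ more each. Thus
$$\mathrm{cost}(X\setminus Y,C')\le\mathrm{cost}(X\setminus Y,O^*)+O(\epsilon)G.$$
Equation (9) bounds the cost of $Y\setminus S_1$. In particular $\mathrm{cost}(X\setminus S_1,C')=O(G)$. Then (10) gives $\mathrm{cost}(Y\cap S_1,C')=O(\epsilon)G$, and we add the three bounds. $\Box$

**Proof of Theorem 1.1(a):** If $Z$ is empty, no cluster is large, and $C_{\rm out}$ costs at most $\mathrm{OPT}+\epsilon G$. So assume $k_0\ge1$. Condition on everything up to time $2\epsilon$. This fixes $D$, $k_0$ and $X'$, and hence the program and the set $O$ of Theorem 3.1(ii). The late arrival times remain independent and uniform.

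At the start of a segment, let $U$ be the points that have not arrived and are not yet heavy. Each arrives in this segment with probability at least $p$. So each is stored, independently, with probability at least $\pi\omega(f)$. Only points of $U$ can have their weight doubled by the next dual.

Theorem 4.2 now shows, as in Section 4.1, that the total weight stays at most $2n$. So at most $2n\pi/p$ points ever become heavy, and the space is poly with high probability. A point that arrives after time $3\epsilon$ and is not heavy violates at most $\log_2(2n)\le\epsilon T$ of the duals.

The medians of $O$ fall into four classes.

- Those in $H_0$ violate no dual.
- Those arriving in $(2\epsilon,3\epsilon]$ carry cost $O(\epsilon)V$, with probability $0.99$.
- Those arriving later that are heavy form a set $O_1$, all of which is stored.
- Each remaining median violates at most an $\epsilon$ fraction of the duals.

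So for one of the duals, the violating medians carry cost at most $V(O_1)+O(\epsilon)V$. As in (8), some set $C$ of at most $k_0$ stored points has $\mathrm{cost}(D,C)\le(57/29+O(\epsilon))V$.

By Theorem 4.3(i), $V\le\mathrm{cost}(Y,O^*)+O(\epsilon)G$. By Theorem 4.3(ii), the at most $k$ stored points $C\cup C_{\rm out}$ cost at most $(57/29+O(\epsilon))\mathrm{OPT}$. Step 6 loses a further factor $1+O(\epsilon)$. For a small enough absolute constant $\epsilon$, the factor is below $1.97$. $\Box$

## 5 Lower Bounds

We record two limits on further improvement. Both adapt known constructions. The first is the barrier of [6], stated for our model.

**Theorem 5.1** *Fix $\epsilon>0$ and let $k=o(n)$. A one-pass algorithm that achieves factor $2-\epsilon$ with probability $2/3$ on every order must store $\Omega(\epsilon n)$ points.*

**Proof:** Present $N=\lceil\epsilon n/4\rceil$ points at mutual distance 2. One of them, chosen at random, is the hub. Each remaining point is at distance 1 from the hub and 2 from everything else. Then $\mathrm{OPT}\le n+N$, while any $k$ medians that omit the hub cost at least $2(n-k)-1$. An algorithm that holds $S$ points after the first $N$ arrivals holds the hub with probability at most $S/N$. $\Box$

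The second uses the maximum coverage instances of McGregor and Vu [19].

**Theorem 5.2** *Fix $k\ge2$ and $\epsilon>0$. A $p$-pass algorithm that achieves factor $1+(1-1/k)^k-\epsilon$ with probability $0.9$ on every order needs $\Omega(n/p)$ bits.*

**Proof:** Suppose $k$ players hold subsets of $[N]$. Either the subsets are pairwise disjoint, or they share one element and are otherwise disjoint. Deciding which requires $\Omega(N/k)$ bits of communication [15].

Let $\zeta$ be a small constant multiple of $\epsilon$, and take a ground set of $\Theta(\zeta^{-2}k\log N)$ elements. For each $i\in[N]$, partition it at random into $k$ parts. By Chernoff's bound we can fix the partitions so that any $k$ parts from different partitions miss at least a $(1-1/k)^k-\zeta$ fraction of the elements. Both parts and elements are points of the metric. A part is at distance 1 from its elements, and all other distances are 2.

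Player $t$ inserts part $t$ of partition $i$ for each $i$ in her set. The last player then inserts about $N/\zeta$ elements, with equal multiplicities. If the sets intersect, the $k$ parts of one partition cost at most $(1+O(\zeta))n$. If they are disjoint, every solution costs at least $(1+(1-1/k)^k-O(\zeta))n$ on the elements alone.

The last player can evaluate the output on the elements, and so can tell the cases apart. An algorithm with $S$ bits thus gives a protocol with $O(pkS)$ bits. $\Box$

For large $k$, the best factor attainable with a constant number of passes and $n^\delta\cdot$poly space therefore lies between $1+1/e$ and $1.9$. We leave its value open.
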